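# Sharp Record Length for the AR Identification of Latent-variable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zorzi and Sepulchre showed that fitting a sparse plus low-rank autoregressive model of order $n$ to $m$ observed time series is dual to a maximum entropy covariance extension. Their hypothesis requires a record of length $N\ge m(n+1)-n$. We replace it by a necessary and sufficient condition, and we show that the required length does not grow with $m$. Consider $l$ latent variables and graphs of degree at most $d$, with $(l-1)(d-1)\ge 7$. The duality holds almost surely, for all such structures at once, if and only if $N\ge \min\{m,(l+1)(d+1)\}(n+1)-n$. For the other values $l,d\ge1$ this formula is exact up to $5(n+1)$ samples. We also extend the duality to latent variables with their own autoregressive dynamics, where the required length for large $m$ has order $nl(l+d)$.

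## I. Introduction

A few hidden variables can account for most of the dependence among many observed ones. For gaussian vectors this leads to a sparse plus low-rank (S+L) decomposition of the concentration matrix [1]. Zorzi and Sepulchre [2] carried the idea over to autoregressive (AR) processes, building on the graphical models of [3], [4]. They first select a graph and a latent subspace from the data, and then fit an AR model with that structure. Their main theorem states that the second step is the dual of a maximum entropy problem with equality and inequality constraints.

That theorem assumes that the block Toeplitz matrix of the sample covariance lags is positive definite. With $m$ manifest variables, order $n$ and $N$ samples, this forces
$$N+n\ge m(n+1),\tag{1}$$
however simple the structure is. Later work has addressed computation [5], the choice of regularization [6], [7], and latent variables with richer dynamics [8]. We know of no version of the theorem for records that violate (1).

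For independent samples without latent variables, the analogous question is that of the maximum likelihood threshold of a graph [9]–[12]. Factor analysis with a singular sample covariance is studied in [13]. Two further difficulties arise here. The data come from a single trajectory. Moreover, the latent subspace is computed from that same trajectory, so a guarantee has to cover a continuum of structures simultaneously.

Our main result, Theorem 4.1, replaces $m$ in (1) by $(l+1)(d+1)$, where $l$ is the number of latent variables and $d$ is the degree of the graph. This is the exact threshold when $(l-1)(d-1)\ge7$, and it is within $5(n+1)$ samples of the threshold for all $l,d\ge1$. Theorem 5.1 removes a second restriction of [2], namely that the low-rank term be a pseudo-polynomial. In that setting we determine the threshold up to an absolute constant, and it is quadratic in $l$.

Section II sets up the two optimization problems, and Section III characterizes when they are solvable and dual to each other. Sections IV and V turn this characterization into record lengths. Section VI gives two examples. The technical proofs are collected in the Appendix.

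### Notation

The variable $z=e^{-\mathrm i\vartheta}$ ranges over the unit circle, and $\int$ is the normalized integral over it. The space of real polynomials of degree at most $n$ is $\mathcal P_n$. The space of real Laurent polynomials with exponents in $[-n,n]$ is $\mathcal L_n$. We put
$$F^*(z)=F(1/z)^T,\qquad \langle F,F'\rangle=\operatorname{tr}\int FF'^*,\qquad \mathcal Q_{m,n}=\{Q\in\mathcal L_n^{m\times m}:Q=Q^*\}.$$
Matrix inequalities hold at every point of the circle, and the rank of a rational matrix is its normal rank. The submatrix of $F$ with rows in $I$ and columns in $I'$ is $F_{II'}$. The set $\mathcal S_m$ consists of the bounded spectral densities of real $m$-dimensional processes that have a bounded inverse.

We use three known facts.

**(F1)** If $Q\in\mathcal Q_{m,n}$ is positive semidefinite of rank $\rho$, then $Q=A^*A$ for some $A\in\mathcal P_n^{\rho\times m}$ [14, Theorem 1]. The cited theorem gives an outer factor with complex coefficients, unique up to a unitary matrix. Its conjugate is therefore $UA$ with $U$ unitary and symmetric. Writing $U=V^TV$ with $V$ unitary, the factor $VA$ is real.

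**(F2)** Taking the closure, or the image under a semialgebraic map, does not increase the dimension of a semialgebraic set. If the fibers of a semialgebraic map have dimension at most $s$, its domain has dimension at most $s$ plus that of its image [15, Sections 2.8 and 9.3].

**(F3)** Let $Y\subseteq\mathbb C^p$ be defined by homogeneous polynomials and let $W$ be a linear subspace. Then $\dim Y\le\dim(Y\cap W)+\operatorname{codim}W$. This is [16, Proposition I.7.1] applied to the components of $Y$, all of which contain the origin. The real points of $Y$ have dimension at most $\dim Y$.

## II. Problem Formulation

### A. Latent-variable Structures

Consider a gaussian AR process with $m$ manifest and $l$ latent components, whose inverse spectral density is $\Upsilon\in\mathcal Q_{m+l,n}$ with $\Upsilon\succ0$. The manifest spectral density $\Phi$ satisfies
$$\Phi^{-1}=\Upsilon_m-\Upsilon_{lm}^*\Upsilon_l^{-1}\Upsilon_{lm},\tag{2}$$
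and the zero entries of $\Upsilon_m$ express conditional independence [2], [4].

A *$(d,l)$-structure* is a pair $(E,\Gamma)$. The set $E\subseteq\{1,\dots,m\}^2$ is symmetric, contains the diagonal, and gives each node at most $d$ neighbors other than itself. The filter $\Gamma$ has the form
$$\Gamma=\Xi^{-1}\Pi,\qquad \Xi\in\mathcal P_n^{l\times l}\text{ invertible on the circle},\qquad \Pi\in\mathcal L_n^{l\times m}.$$
Multiplying $\Xi$ and $\Pi$ on the left by a constant matrix, we may assume $\Xi(1)=I$. Let $\mathcal V_E$ be the space of elements of $\mathcal Q_{m,n}$ that vanish outside $E$. With $H$ ranging over constant real symmetric matrices, define
$$\mathcal V_\Gamma=\{\Gamma^*H\Gamma\},\qquad \mathcal C=\mathcal C(E,\Gamma)=\{\Sigma-\Gamma^*H\Gamma:\ \Sigma\in\mathcal V_E,\ H\succeq0\}.$$
The structure is *transverse* if $\mathcal V_E\cap\mathcal V_\Gamma=\{0\}$. It is *polynomial* if $\Gamma=\sum_{j=0}^nG_jz^j$.

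The structures of [2] are the polynomial ones, with $G=[G_0\ \cdots\ G_n]$. The general ones cover every model (2): take $\Pi=\Upsilon_{lm}$ and factor $\Upsilon_l=\Xi\Xi^*$.

### B. Identification and Covariance Extension

We encode a record $\mathrm x(1),\dots,\mathrm x(N)\in\mathbb R^m$ and its periodogram as
$$\xi(z)=\sum_{t=1}^N\mathrm x(t)z^{t-1},\qquad \hat\Phi=\frac1N\xi\xi^*=\sum_j\hat R_jz^j.$$
The $\hat R_j$ are the usual sample covariance lags. For a given structure, the identification problem is
$$\inf_{Q\in\mathcal C,\ Q\succ0}J(Q),\qquad J(Q)=\langle Q,\hat\Phi\rangle-\int\log\det Q.\tag{3}$$
The covariance extension problem is
$$\begin{aligned}\max_{\Phi\in\mathcal S_m}\quad&\int\log\det\Phi\\ \text{subject to}\quad&\int z^{-j}\Phi_{ab}=(\hat R_j)_{ab},\qquad (a,b)\in E,\ \ 0\le j\le n,\\ &\int\Gamma\Phi\Gamma^*\succeq\int\Gamma\hat\Phi\Gamma^*.\end{aligned}\tag{4}$$

Let $\mathrm T(\hat R)$ be the symmetric block Toeplitz matrix with first block row $[\hat R_0\ \cdots\ \hat R_n]$. For a polynomial structure we have $\int\Gamma\hat\Phi\Gamma^*=G\,\mathrm T(\hat R)G^T$, so (3) and (4) are the two problems of [2, Section IV].

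The quadratic form of $\mathrm T(\hat R)$, evaluated at the coefficients of a row $a\in\mathcal P_n^{1\times m}$, equals $N^{-1}\int|a\xi|^2$. The polynomial $a\xi$ has only $N+n$ coefficients. This is why $\mathrm T(\hat R)\succ0$ implies (1).

Throughout, "almost every record" refers to Lebesgue measure on $\mathbb R^{mN}$. Such a statement holds with probability one for any gaussian process with spectral density in $\mathcal S_m$, whether or not it follows the model.

## III. Duality for Short Records

An *annihilator* is a nonzero rational matrix $Q\succeq0$ such that $Q\xi=0$. For $Q\succeq0$, this equation is equivalent to $\langle Q,\hat\Phi\rangle=0$. We write $\overline{\mathcal C}$ for the closure of $\mathcal C$ in the finite dimensional space $\mathcal V_E+\mathcal V_\Gamma$.

**Proposition 3.1.** *For any record and any structure, the following are equivalent.*

1. *$\overline{\mathcal C}$ contains no annihilator.*
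2. *The infimum in (3) is finite.*
3. *Problem (4) is feasible.*
4. *Problem (4) has a unique solution $\Phi^\circ$. Its inverse is the unique minimizer of $J$ over the positive definite elements of $\overline{\mathcal C}$, and the infimum in (3) equals $m+\int\log\det\Phi^\circ$.*

*If these hold and the structure is transverse, then $(\Phi^\circ)^{-1}=\Sigma^\circ-\Lambda^\circ$ for a unique pair $\Sigma^\circ\in\mathcal V_E$ and $\Lambda^\circ=\Gamma^*H^\circ\Gamma$ with $H^\circ\succeq0$.*

See Appendix A for the proof.

We call a structure *well posed* for the record when these conditions hold. If $\mathrm T(\hat R)\succ0$, then (F1) shows that $\mathcal Q_{m,n}$ contains no annihilator. All polynomial structures are then well posed, which recovers the theorem of [2].

Condition 1 is the dynamic counterpart of the positive semidefinite stress criterion for static graphical models [12, Lemma 3.9]. The main work is to decide for which $N$ it holds.

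## IV. Record Length for Polynomial Structures

### A. Limits of S+L Models

The two terms of an S+L decomposition may diverge while their difference converges. The next lemma shows that the limit is still governed by a small set of nodes. We define the *support* of $Q\succeq0$ as $S=\{j:Q_{jj}\neq0\}$. All entries of $Q$ outside $S\times S$ vanish.

**Lemma 4.1.** *Let $E$ have degree at most $d$. Let $Q_\nu=\Sigma_\nu-\Lambda_\nu\succ0$, where $\Sigma_\nu\in\mathcal V_E$ and $\Lambda_\nu\succeq0$ is rational of rank at most $l$. Suppose that $Q_\nu$ converges uniformly to a rational matrix $Q$ of rank $\rho\ge1$, with support $S$ of size $k$.*

*Then there are a set $B\subseteq S$ of size $r\ge1$ and a subsequence along which, with $P_\nu=(\Sigma_\nu)_{BB}$, the limits*
$$\delta=\lim\frac{\det P_\nu}{\int\det P_\nu}\neq0,\qquad \beta_j=\lim\frac{\operatorname{adj}(P_\nu)(\Sigma_\nu)_{Bj}}{\int\det P_\nu}\quad(j\in S)$$
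*exist and satisfy*
$$\delta^2Q_{ij}=\beta_i^*Q_{BB}\beta_j,\qquad i,j\in S.\tag{5}$$
*Every node of $S\setminus B$ has a neighbor in $B$, and*
$$r\le l+\rho,\qquad k\le r(d+1).\tag{6}$$

See Appendix B for the proof.

We say that $Q$ has *type* $(E,S,B,\rho)$. There are finitely many types. Let $\mathcal M$ be the set of positive definite matrices that lie in $\mathcal C(E,\Gamma)$ for some polynomial $(d,l)$-structure, and let $\overline{\mathcal M}$ be its closure in $\mathcal Q_{m,n}$. Every nonzero element of $\overline{\mathcal M}$ has a type, because $E$ is constant along a subsequence.

Every positive semidefinite element of $\overline{\mathcal C}$ is a limit of positive definite elements of $\mathcal C$: add vanishing multiples of $I$ to an approximating sequence. Hence it has a type if it is nonzero, and it lies in $\overline{\mathcal M}$ if the structure is polynomial.

**Lemma 4.2.** *Fix a type.*

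*(a) The limits of this type of sequences in $\mathcal M$ lie in a semialgebraic subset of $\mathcal Q_{m,n}$ of dimension at most*
$$D=r(d+1)(2n+1)-nk+\min\{l,\rho\}\,r(n+1).$$

*(b) Let $Q$ range over the limits of this type of sequences in $\mathcal C(E,\Gamma)$, and let $\Gamma=\Xi^{-1}\Pi$ range over all filters with $l$ rows. The matrices $|\det\Xi|^2Q$ lie in a semialgebraic subset of $\mathcal Q_{m,(l+1)n}$ of dimension at most*
$$D'=r\big[n+1+(d+l)(2n+1)\big]+l^2(n+1).$$

See Appendix C for the proof. The negative term $-nk$ in $D$ is what will make the threshold exact.

**Lemma 4.3.** *Let $\mathcal F\subseteq\mathcal Q_{m,n'}$ be semialgebraic of dimension less than $\rho N$. For almost every record, no $Q\in\mathcal F$ of rank $\rho$ satisfies $Q\xi=0$.*

**Proof.** Given such a $Q$, choose $\rho$ columns that are independent over $\mathbb R(z)$. A solution of $Q\xi=0$ is determined by its other $m-\rho$ components, so the solutions form a space of dimension at most $(m-\rho)N$. By (F2), the set of pairs $(Q,\xi)$ has dimension less than $mN$. The same holds for its projection onto the space of records. ∎

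### B. The Threshold

**Theorem 4.1.** *Let $n\ge0$, $d,l\ge1$ and $K=(l+1)(d+1)$. Put $c=0$ if $(l-1)(d-1)\ge7$, and $c=5$ otherwise.*

*(i) Suppose that*
$$N+n\ge\min\{m,K+c\}(n+1).$$
*Then, for almost every record, all polynomial $(d,l)$-structures are well posed. Moreover, the infimum of $J$ over $\mathcal M$ is finite and is attained at a positive definite element of $\overline{\mathcal M}$.*

*(ii) Suppose that*
$$N+n<\min\{m,K\}(n+1).$$
*Then, for every record, there is a transverse polynomial $(d,l)$-structure for which (3) is unbounded and (4) is infeasible.*

**Proof.** (i) By Proposition 3.1 and Lemma A.1 in Appendix A, it suffices to show that $\overline{\mathcal M}$ contains no annihilator, for almost every record.

Let $\kappa=\min\{m,K+c\}$ and fix a set of $\kappa$ nodes. Consider the map $a\mapsto a\xi$ on the rows $a\in\mathcal P_n^{1\times m}$ supported on that set. It is injective when the corresponding components of $\xi$ are $1,z^{n+1},\dots,z^{(\kappa-1)(n+1)}$, and the hypothesis on $N$ allows this choice. Some maximal minor of the map is thus a nonzero polynomial in the record. After discarding a null set, the map is injective for every set of $\kappa$ nodes.

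Let $Q\in\overline{\mathcal M}$ be an annihilator. By (F1), $Q=A^*A$, where $A\xi=0$ and the rows of $A$ are supported on $S$. Therefore $k>\kappa$. If $\kappa=m$ this is impossible, and we are done. Otherwise $k\ge K+c+1$, and (6) forces $\rho\ge2$. By Lemmas 4.2(a) and 4.3, it remains to prove that $D<\rho N$ for all such types.

Put $\omega=\min\{l,\rho\}(l+\rho)$. Then
$$\omega\le2l(\rho-1)+2\rho,\tag{7}$$
because the right side minus the left side is $(\rho-2)(l-\rho)$ when $\rho\le l$, and $(l+2)(\rho-l)$ when $\rho\ge l$. We have
$$\begin{aligned}\rho N&\ge\rho(K+c-1)n+\rho(K+c),\\ D&\le(l+\rho)(d+1)(2n+1)-n(K+c+1)+\omega(n+1).\end{aligned}$$
Subtracting gives $\rho N-D\ge u_1n+u_0$, where
$$\begin{aligned}u_1&=(\rho-1)\big[(l-1)(d+1)-1\big]+(\rho+1)c-\omega,\\ u_0&=u_1+(\rho-1)(d+2)-c.\end{aligned}$$
By (7),
$$u_1\ge(\rho-1)\big[(l-1)(d-1)-5\big]+(\rho+1)c-2.$$
If $c=0$, then $u_1\ge2(\rho-1)-2\ge0$, and so $u_0>0$. If $c=5$, then $u_1\ge8$, and again $u_0>0$. In both cases $D<\rho N$.

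(ii) Split $\min\{m,K\}$ of the nodes into at most $l+1$ groups, each of size at most $d+1$. Let $E$ join two distinct nodes exactly when they are in the same group. The equation $a\xi=0$, for a row $a\in\mathcal P_n^{1\times m}$ supported on these nodes, has more unknowns than equations. Take a nonzero solution.

Write $a=a_1+\dots+a_s$, where the $a_g$ are the nonzero restrictions of $a$ to the groups, so that $s\le l+1$. Let $C$ have rows $a_1,\dots,a_s$. Since $s-1\le l$, there is $U\in\mathbb R^{l\times s}$ with $U^TU=I-s^{-1}\mathbf 1\mathbf 1^T$. Put $\Gamma=UC$. Then $C^*C\in\mathcal V_E$, and
$$C^*C-\Gamma^*\Gamma=s^{-1}a^*a$$
is an annihilator in $\mathcal C(E,\Gamma)$. By Proposition 3.1, (3) is unbounded and (4) is infeasible.

Finally, if $\Gamma^*H\Gamma\in\mathcal V_E$, then $U^THU$ is diagonal. It also maps $\mathbf 1$ to zero, so it vanishes. The structure is therefore transverse. ∎

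The null set in part (i) does not depend on the structure. Accordingly, the graph and the latent subspace may be selected from the same record by any rule that respects the bounds $d$ and $l$. The maximum entropy is also bounded below uniformly over all these choices.

Part (ii) explains why $l$ and $d$ enter through a product. With $l$ latent variables one can merge $l+1$ cliques into a single linear relation among $(l+1)(d+1)$ series, and a short record satisfies some such relation exactly. Part (i) says that, when $c=0$, no other way of overfitting survives on longer records.

## V. Latent Variables with Autoregressive Dynamics

We now allow all structures, so the low-rank term is rational. Suppose that the solution in Proposition 3.1 has $H^\circ\succ0$. Then $\Phi^\circ$ is the manifest spectral density of the joint AR model (2) with
$$\Upsilon_m=\Sigma^\circ,\qquad\Upsilon_{lm}=\Pi,\qquad\Upsilon_l=\Xi(H^\circ)^{-1}\Xi^*.$$

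**Theorem 5.1.** *Let $n,d,l\ge1$.*

*(i) If $N\ge(l+1)(l+d+1)(3n+2)$, then for almost every record all $(d,l)$-structures are well posed.*

*(ii) Let $m\ge(l+1)(d+1)$ and $N=(l+1)\big[(l+d-1)n+d+1\big]-1$. For every record in some nonempty open set, there is a $(d,l)$-structure that is not well posed.*

**Proof.** For any type, (6) gives $r\le l+\rho\le\rho(l+1)$. Hence
$$D'<\rho(l+1)\big[(l+1)(n+1)+(d+l)(2n+1)\big]\le\rho N.$$
Multiplication by $|\det\Xi|^2$ preserves both the rank and the equation $Q\xi=0$. Part (i) now follows from Lemma 4.2(b), Lemma 4.3 and Proposition 3.1. The construction for part (ii) is given in Appendix D. ∎

For $m\ge(l+1)(d+1)$, the length from which all structures are almost surely well posed therefore has order $nl(l+d)$. For polynomial structures the order is $nld$.

If $l\ge2$ and $m=(l+1)(d+1)$, the length in part (ii) satisfies (1), so $\mathrm T(\hat R)\succ0$ for almost every record. Thus the hypothesis of [2] is no longer sufficient once the latent variables have their own dynamics.

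## VI. Examples

### A. A Large Network

Take $m=1000$, $n=2$, $d=5$ and $l=3$. Condition (1) asks for $N\ge2998$. By Theorem 4.1, all polynomial structures are almost surely well posed from $N=70$ on, whereas for $N=69$ every record makes one of them fail. For general structures, Theorem 5.1 places the threshold between $80$ and $288$.

### B. The Role of the Closure

Take $m=3$, $n=0$, a diagonal $E$, and
$$\Gamma=\begin{bmatrix}1&0&0\\0&1&1\end{bmatrix},\qquad \hat R_0^{-1}=\begin{bmatrix}2&1&1\\1&2&0\\1&0&2\end{bmatrix}.$$
The elements of $\mathcal C$ have an arbitrary diagonal, $Q_{12}=Q_{13}=-H_{12}$ and $Q_{23}=-H_{22}$, with $H\succeq0$. The unconstrained minimizer $\hat R_0^{-1}$ of $J$ therefore lies in $\overline{\mathcal C}$ but not in $\mathcal C$.

Problem (4) is solved by $\hat R_0$, while the infimum in (3) is not attained. This is the analog of a Heywood case in factor analysis [17]. It shows that attainment in (3) needs a qualification such as transversality, even when $\mathrm T(\hat R)\succ0$.

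## VII. Conclusions

The duality between S+L identification and covariance extension holds on records whose length depends only on the order, the degree and the number of latent variables. For polynomial structures we found this length exactly when $(l-1)(d-1)\ge7$. We have not closed the gap of $5(n+1)$ samples for the remaining $l,d\ge1$, nor found the sharp constant for general structures. These results concern the existence and uniqueness of the estimate. Its statistical accuracy near the threshold is a separate question.

## Appendix

### A. Proof of Proposition 3.1

We begin with an existence lemma. Its last step adapts the boundary argument of Byrnes, Gusev and Lindquist [18].

**Lemma A.1.** *Let $\mathcal K$ be a nonempty closed cone, not necessarily convex, in a finite dimensional space of rational matrices without poles on the circle. Assume that its elements are positive semidefinite, that $\mathcal K+tI\subseteq\mathcal K$ for $t\ge0$, and that it contains no annihilator. Then $J$ attains its minimum over the positive definite elements of $\mathcal K$.*

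**Proof.** Let $\|Q\|$ be the maximum of the spectral norm of $Q$ on the circle. By compactness, $\langle Q,\hat\Phi\rangle\ge\epsilon\|Q\|$ on $\mathcal K$ for some $\epsilon>0$. Hence $J(Q)\ge\epsilon\|Q\|-m\log\|Q\|$.

Regard $J$ as a function from $\mathcal K$ to $(-\infty,+\infty]$. It is finite at $I$, and it is lower semicontinuous by Fatou's lemma. It therefore has a minimizer $Q$. By concavity of $\log\det$, for $t>0$,
$$0\le\frac{J(Q+tI)-J(Q)}t\le\operatorname{tr}\int\hat\Phi-\operatorname{tr}\int(Q+tI)^{-1}.$$
Letting $t\downarrow0$ shows that $1/\lambda_{\min}(Q)$ is integrable. Since $\lambda_{\min}(Q)$ is a Lipschitz function of $\vartheta$, it has no zero. Thus $Q\succ0$. ∎

We turn to the proposition. Since $J$ is continuous on the open set $\{Q\succ0\}$, replacing $\mathcal C$ by $\overline{\mathcal C}$ does not change the infimum in (3).

A density $\Phi\in\mathcal S_m$ is feasible for (4) if and only if $\langle Q,\Phi\rangle\le\langle Q,\hat\Phi\rangle$ for all $Q\in\overline{\mathcal C}$. For a feasible $\Phi$ and a positive definite $Q\in\overline{\mathcal C}$, it follows that
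$$m+\int\log\det\Phi\le\langle Q,\Phi\rangle-\int\log\det Q\le J(Q).\tag{8}$$
The first inequality is $1+\log x\le x$ applied to the eigenvalues of $Q\Phi$. It is an equality only if $\Phi=Q^{-1}$ almost everywhere.

Clearly 4 implies 3, and (8) shows that 3 implies 2. If $Q\in\overline{\mathcal C}$ is an annihilator, then
$$J(I+tQ)=J(I)-\int\log\det(I+tQ)\to-\infty\quad\text{as }t\to\infty.$$
So 2 implies 1.

Assume 1. Lemma A.1, applied to the positive semidefinite part of $\overline{\mathcal C}$, gives a minimizer $Q^\circ\succ0$. Put $\Phi^\circ=(Q^\circ)^{-1}$. Differentiating $J$ at $Q^\circ$ in a direction $Q\in\overline{\mathcal C}$ gives $\langle Q,\hat\Phi-\Phi^\circ\rangle\ge0$, so $\Phi^\circ$ is feasible. Differentiating $J(tQ^\circ)$ at $t=1$ gives $\langle Q^\circ,\hat\Phi\rangle=m$. Hence equality holds in (8) for the pair $(\Phi^\circ,Q^\circ)$. Both are optimal, and the equality case of (8) shows that both are unique. This proves 4.

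For the last claim, replace the rows of $\Gamma$ by a basis of their real span. This changes neither $\mathcal V_\Gamma$ nor $\mathcal C$, and it makes $\int\Gamma\Gamma^*$ positive definite. Now $\operatorname{tr}\int\Gamma^*H\Gamma$ bounds a positive multiple of $\operatorname{tr}H$ for $H\succeq0$, so the cone $\{\Gamma^*H\Gamma:H\succeq0\}$ is closed. If the sum $\mathcal V_E+\mathcal V_\Gamma$ is direct, it follows that $\mathcal C$ is closed and that the decomposition is unique. ∎

### B. Proof of Lemma 4.1

We choose $B$ by a version of the maximal volume principle [19]. For $I\subseteq S$ put $v_\nu(I)=\int\det(\Sigma_\nu)_{II}$, with $v_\nu(\emptyset)=1$. These numbers are positive because $\Sigma_\nu\succeq Q_\nu\succ0$.

Pass to a subsequence along which one fixed set $I_0$ maximizes $v_\nu$ and all ratios $v_\nu(I)/v_\nu(I_0)$ converge. Among the sets whose ratio has a positive limit, let $B$ have the largest size.

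The functions $\det(\Sigma_\nu)_{II}$ are nonnegative Laurent polynomials of bounded degree, and all norms on a finite dimensional space are equivalent. Therefore, uniformly on the circle,
$$\frac{\det(\Sigma_\nu)_{II}}{v_\nu(B)}\ \text{ is bounded for all }I\subseteq S,\text{ and tends to }0\text{ if }|I|>|B|.\tag{9}$$
If $B$ were empty, we would have $(Q_\nu)_{jj}\le(\Sigma_\nu)_{jj}\to0$ for $j\in S$, which is false. So $r\ge1$.

By Cramer's rule, each nonzero entry of $\operatorname{adj}(P_\nu)(\Sigma_\nu)_{Bj}$ equals $\pm\det(\Sigma_\nu)_{BI}$ for some $I\subseteq S$ of size $r$. Positivity gives
$$|\det(\Sigma_\nu)_{BI}|^2\le\det P_\nu\,\det(\Sigma_\nu)_{II}.$$
By (9), the limits $\delta$ and $\beta_j$ exist along a further subsequence. We have $\int\delta=1$, so $\delta\ne0$. For $j\in B$ we have $\beta_j=\delta e_j$.

Fix a point of the circle at which $\delta\neq0$, and let $j\in S\setminus B$. Let $x_\nu\in\mathbb C^m$ equal $1$ at $j$, $-P_\nu^{-1}(\Sigma_\nu)_{Bj}$ on $B$, and $0$ elsewhere. By (9),
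$$0\le x_\nu^*Q_\nu x_\nu\le x_\nu^*\Sigma_\nu x_\nu=\frac{\det(\Sigma_\nu)_{B\cup\{j\},B\cup\{j\}}}{\det P_\nu}\longrightarrow0.$$
The limit of $x_\nu$ thus lies in the kernel of $Q$, that is,
$$\delta Q_{Sj}=Q_{SB}\beta_j.$$
This identity holds at all but finitely many points, so it holds identically. It is trivial for $j\in B$. Applying it twice gives (5).

If a node $j\in S\setminus B$ had no neighbor in $B$, then $\beta_j=0$, and (5) would give $Q_{jj}=0$. So every such node has a neighbor in $B$, and $k\le r(d+1)$.

At the same point of the circle,
$$\operatorname{tr}P_\nu^{-1}=\sum_{b\in B}\frac{\det(\Sigma_\nu)_{B\setminus\{b\},B\setminus\{b\}}}{\det P_\nu}$$
is bounded by (9). Hence $P_\nu\succeq\epsilon I$ there, for some $\epsilon>0$ independent of $\nu$. The matrix $(Q_\nu)_{BB}$ differs from $P_\nu$ by a matrix of rank at most $l$, so at least $r-l$ of its eigenvalues are at least $\epsilon$. Passing to the limit gives $\rho\ge r-l$. ∎

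### C. Proof of Lemma 4.2

*Step 1: parameters that stay bounded.* For $j\in S\setminus B$, let $T_j$ be the set of neighbors of $j$ in $B$, and put $t_j=|T_j|\ge1$. Let $t_0$ be the number of edges inside $B$. Counting the edges that meet $B$ gives
$$t_0+\sum_{j\in S\setminus B}t_j\le rd.\tag{10}$$
The positive definite $P\in\mathcal Q_{r,n}$ whose pattern is that of $E$ on $B$ form a semialgebraic set of dimension
$$p=r(n+1)+t_0(2n+1).$$
To such a $P$ we attach the tuple $\Theta(P)=(\delta,(L_j,w_j)_{j\in S\setminus B})$ defined as follows.

- $\delta=\det P/\int\det P$.
- $L_j=\{\operatorname{adj}(P)u:\ u\in\mathcal L_n^r\text{ supported on }T_j\}$. This is a subspace of $\mathcal L_{rn}^r$ of dimension $t_j(2n+1)$, which we represent by its orthogonal projector.
- $w_j$ is the column of $\operatorname{adj}(P)$ indexed by the first element of $T_j$, scaled to have unit norm.

The map $\Theta$ is semialgebraic and bounded. The closure of its image is compact and has dimension at most $p$. At every point of this closure,
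$$\delta=\delta^*\ne0,\qquad w_j\neq0,\qquad w_j\mathcal L_n\subseteq L_j,\qquad\dim L_j=t_j(2n+1).$$
In Lemma 4.1 we may assume that $\Theta(P_\nu)$ converges, and its limit then satisfies $\beta_j\in L_j$. By (5), $Q$ is a semialgebraic function of $Q_{BB}$, $\delta$ and the vectors $\beta_j$ with $j\in S\setminus B$. We count these data.

*Step 2: the block $Q_{BB}$ in part (a).* Absorbing $H^{1/2}$ into the filter, write $\Lambda_\nu=\Gamma_\nu^*\Gamma_\nu$ with $\Gamma_\nu\in\mathcal P_n^{l\times m}$. Consider the closure of the set
$$\{(P-M^*M,\ \Theta(P)):\ P\text{ as above},\ M\in\mathcal P_n^{l\times r}\}.$$
It has dimension at most $p+lr(n+1)$. Let $Z$ be the part of this closure on which the first component $F$ equals $A^*A$ for some $A\in\mathcal P_n^{\rho\times r}$. Counting $A$ and the second component separately gives $\dim Z\le p+\rho r(n+1)$ as well. Hence
$$\dim Z\le p+\min\{l,\rho\}\,r(n+1).$$
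By (F1), the point $(Q_{BB},\lim\Theta(P_\nu))$ belongs to $Z$.

*Step 3: each node of $S\setminus B$ saves $n$ parameters.* Fix a point of $Z$ and a node $j\in S\setminus B$. We show that $\beta_j$ can be taken in a set $Y_j\subseteq L_j$, depending semialgebraically on the point, with
$$\dim Y_j\le t_j(2n+1)-n.\tag{11}$$

Suppose first that $Fw_j=0$. Adding an element of $w_j\mathcal L_n$ to $\beta_j$ then leaves (5) unchanged. We take for $Y_j$ the orthogonal complement of $w_j\mathcal L_n$ in $L_j$, which has dimension $(t_j-1)(2n+1)$.

Suppose now that $Fw_j\neq0$. Since $F\succeq0$, the Laurent polynomial $\mu=w_j^*Fw_j$ is nonzero. Since $Q_{jj}\in\mathcal L_n$, equation (5) places $\beta_j$ in
$$Y_j=\{\beta\in L_j:\ \beta(1/z)^TF(z)\beta(z)\in\delta^2\mathcal L_n\}.$$
This set is defined by homogeneous quadratic equations. Let $Y$ be the set of their solutions in $L_j\otimes\mathbb C$. Let $W=w_j\mathcal L_n\otimes\mathbb C$, a subspace of codimension $(t_j-1)(2n+1)$.

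A vector $fw_j\in W$ lies in $Y$ exactly when
$$f(z)f(1/z)\mu(z)=\delta(z)^2\gamma(z)\quad\text{for some }\gamma\in\mathcal L_n\otimes\mathbb C.$$
Necessarily $\gamma(z)=\gamma(1/z)$, so $\gamma$ ranges over a space of dimension $n+1$.

Each $\gamma$ arises from finitely many $f$. Indeed, $\gamma=0$ forces $f=0$. If $\gamma\ne0$, then $f$ divides $\delta^2\gamma$ in $\mathbb C[z,z^{-1}]$. This leaves finitely many choices of $f\in\mathcal L_n\otimes\mathbb C$ up to a scalar, and the equation fixes that scalar up to sign. Thus $\dim(Y\cap W)\le n+1$, and (F3) gives (11).

Combining (F2), (10) and (11), the family in part (a) has dimension at most
$$r(n+1)+rd(2n+1)-n(k-r)+\min\{l,\rho\}\,r(n+1)=D.$$

*Step 4: part (b).* Put $q=\det\Xi\,\det\Xi^*\in\mathcal L_{ln}$. The exponents of $\operatorname{adj}(\Xi)\Pi$ lie in $[-n,ln]$, so $q\,\overline{\mathcal C}\subseteq\mathcal Q_{m,(l+1)n}$. Equation (5) also holds with $qQ$ in place of $Q$.

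Let $\Pi_B$ consist of the columns of $\Pi$ indexed by $B$. The point $(qQ_{BB},\lim\Theta(P_\nu))$ lies in the closure of the image of the semialgebraic map
$$(P,\Xi,H,\Pi_B)\mapsto\big(qP-\Pi_B^*\operatorname{adj}(\Xi)^*H\operatorname{adj}(\Xi)\Pi_B,\ \Theta(P)\big).$$
Since $\Xi(1)=I$, this closure has dimension at most $p+l^2n+l^2+lr(2n+1)$. The vectors $\beta_j\in L_j$ add at most $(2n+1)\sum_{j\in S\setminus B}t_j$ dimensions. By (10), the total is at most $D'$. ∎

### D. Proof of Theorem 5.1(ii)

Label $(l+1)(d+1)$ of the nodes by pairs $(g,i)$, with $0\le g\le l$ and $0\le i\le d$. Let $E$ join the nodes that have the same $g$. Consider the equation
$$C\xi-\Omega y=0\quad\text{in }\mathcal P_{N+n-1}^{l+1}.\tag{12}$$
The unknowns are $y\in\mathcal P_{N-1}^l$, $\Omega\in\mathcal P_n^{(l+1)\times l}$ and $C\in\mathcal P_n^{(l+1)\times m}$, where row $g$ of $C$ is supported on the nodes $(g,\cdot)$.

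*Step 1: a solution gives an annihilator.* Suppose that (12) holds, and that on the circle $C$ has full row rank and $\Omega$ has full column rank. Put $\Pi=\Omega^*C$, factor $\Omega^*\Omega=\Xi\Xi^*$ by applying (F1) to its transpose, and let $\Gamma=\Xi^{-1}\Pi$. Then $C^*C\in\mathcal V_E$, and
$$Q=C^*C-\Gamma^*\Gamma=C^*\big(I-\Omega(\Omega^*\Omega)^{-1}\Omega^*\big)C$$
is positive semidefinite of rank one. By (12), $Q\xi=0$. So the structure $(E,\Gamma)$ is not well posed.

The two rank conditions are open. By the implicit function theorem, it suffices to find one record and one such solution at which the derivative of (12) with respect to $(C,\Omega,y)$ is onto.

*Step 2: a particular solution.* Put $s=(l+1)n+1$. The value of $N$ in the statement satisfies
$$N+(l+1)n=ls+(l+1)d(n+1).\tag{13}$$
Let row $g$ of $C$ select the node $(g,0)$. For $h=1,\dots,l$, let column $h$ of $\Omega$ be $z^ne_{h-1}-e_h$, and let $y_h=z^{(h-1)s}$. Define
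$$\xi_{(g,0)}=(\Omega y)_g,\qquad \xi_{(g,i)}=z^{\,ls+(gd+i-1)(n+1)-gn}\quad(1\le i\le d),$$
and set the remaining components of $\xi$ to zero.

The exponents in the last expression increase with $g$ and with $i$. The smallest is $ls$, and by (13) the largest is $N-1$. Also $\Omega y$ has degree at most $(l-1)s+n<ls$. So $\xi$ is a record of length $N$, equation (12) holds, and both rank conditions are satisfied.

*Step 3: surjectivity.* The row $b=(1,z^n,\dots,z^{ln})$ maps $\mathcal P_{N+n-1}^{l+1}$ onto $\mathcal P_{N+(l+1)n-1}$, so its kernel has dimension $lN$. Since $b\Omega=0$ and $\Omega$ is injective, this kernel is $\Omega\mathcal P_{N-1}^l$. It is exactly the set of directions produced by varying $y$.

It remains to show that the variations of $\Omega$ and $C$, multiplied by $b$, span $\mathcal P_{N+(l+1)n-1}$. Varying column $h$ of $\Omega$ produces $y_h\mathcal P_{(l+1)n}$. Together these spaces contain the monomials with exponents $0,\dots,ls-1$.

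For $i\ge1$, varying the entry of $C$ at the node $(g,i)$ produces
$$z^{gn}\xi_{(g,i)}\mathcal P_n=z^{\,ls+(gd+i-1)(n+1)}\mathcal P_n.$$
Together these spaces contain the next $(l+1)d(n+1)$ monomials. By (13), every monomial of $\mathcal P_{N+(l+1)n-1}$ is obtained. ∎

## References

[1] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, vol. 40, 2012.

[2] M. Zorzi and R. Sepulchre, "AR identification of latent-variable graphical models," arXiv:1405.0027, 2014.

[3] J. Songsiri, J. Dahl, and L. Vandenberghe, "Graphical models of autoregressive processes," in *Convex Optimization in Signal Processing and Communications*. Cambridge Univ. Press, 2010.

[4] E. Avventi, A. Lindquist, and B. Wahlberg, "ARMA identification of graphical models," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[5] D. Alpago, M. Zorzi, and A. Ferrante, "A scalable strategy for the identification of latent-variable graphical models," arXiv:1809.01608, 2018.

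[6] M. Zorzi, "Empirical Bayesian learning in AR graphical models," arXiv:1907.03829, 2019.

[7] V. Ciccone, A. Ferrante, and M. Zorzi, "Learning latent variable dynamic graphical models by confidence sets selection," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[8] J. You and C. Yu, "Sparse plus low-rank identification for dynamical latent-variable graphical AR models," arXiv:2307.11320, 2023.

[9] S. L. Buhl, "On the existence of maximum likelihood estimators for graphical Gaussian models," *Scand. J. Statist.*, vol. 20, 1993.

[10] C. Uhler, "Geometry of maximum likelihood estimation in Gaussian graphical models," *Ann. Statist.*, vol. 40, 2012.

[11] E. Gross and S. Sullivant, "The maximum likelihood threshold of a graph," *Bernoulli*, vol. 24, 2018.

[12] D. I. Bernstein, S. Dewar, S. J. Gortler, A. Nixon, M. Sitharam, and L. Theran, "Maximum likelihood thresholds via graph rigidity," arXiv:2108.02185, 2021.

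[13] D. Robertson and J. Symons, "Maximum likelihood factor analysis with rank-deficient sample covariance matrices," *J. Multivariate Anal.*, vol. 98, 2007.

[14] L. Ephremidze and E. Lagvilava, "Spectral factorization of rank-deficient polynomial matrix-functions," arXiv:1008.3122, 2010.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[16] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.

[17] K. G. Jöreskog, "Some contributions to maximum likelihood factor analysis," *Psychometrika*, vol. 32, 1967.

[18] C. I. Byrnes, S. V. Gusev, and A. Lindquist, "A convex optimization approach to the rational covariance extension problem," *SIAM J. Control Optim.*, vol. 37, 1998.

[19] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, 2001.
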